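\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\q}{\mathbf q}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}

\title{A Short Proof and a Correction\\ of the Characterization of Gaussian Tensor Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Bonnin's Maxwell-type theorem for real symmetric tensors of any order and for hermitian and self-dual hermitian matrices: in dimension $N\geq 2$, independence of the entries and invariance of the law characterize the Gaussian ensembles, zero variance included. The three symmetry classes are treated by one argument, which needs only one diagonal entry to be independent of the other entries. For Bonnin's hermitian and self-dual hermitian tensors of order $p>2$ the stated equivalence is false: we show that the only invariant law is the Dirac mass at zero. Once these two spaces are modified, our proof gives the equivalence in every even order.
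\end{abstract}

\section{Introduction and main results}

\subsection{Independence, invariance and Gaussian laws}

By a theorem of Maxwell \cite{maxwell}, a rotation-invariant product law on $\R^N$, $N\geq2$, is a centered isotropic Gaussian law, possibly degenerate. Porter and Rosenzweig \cite{porter} found the analogue for matrices, which singles out the classical Gaussian ensembles; see \cite{mehta}. Bonnin \cite[Theorem~1.8]{bonnin} stated a common extension to tensors of order $p$. We prove it in the following form, which settles each of its cases.

\begin{Theorem*}[main]
Let $N\geq 2$, and let $H$ be a real symmetric, hermitian or self-dual hermitian random tensor of order $p$ in the sense of {\rm\cite{bonnin}}. Invariance refers to the orthogonal, unitary or compact symplectic group, respectively.
\begin{itemize}\itemsep=0pt
\item[--] If $H$ is real symmetric, or if $p=2$, then $H$ is invariant with independent entries $($up to symmetries$)$ if and only if it has the law of $\beta\I+\sigma W$ for some $\beta\in\R$, $\sigma\geq0$. Here $\I$ is the identity tensor $($Definition~{\rm\ref{def:id}}$)$ and $W$ is a standard Gaussian tensor.
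\item[--] In the remaining cases, $H$ is invariant if and only if $H=0$ almost surely. The preceding equivalence is restored, for every even $p$, on the modified spaces of Definition~{\rm\ref{def:mod}}.
\end{itemize}
\end{Theorem*}

No density and no moments are assumed. The precise statements are Theorem~\ref{main} and Proposition~\ref{zero}.

\subsection{Real and complex tensors}

{\bf The groups.}
Let $G$ be $\mathrm O(N)$, $\mathrm U(N)$ or $\mathrm{Sp}(2N)=\{U\in\mathrm U(2N)\colon U^{\mathsf T}JU=J\}$, where $J$ is block diagonal with blocks $\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$. Put $n=N$ in the first two cases and $n=2N$ in the third. Let $\Sigma$ be the unit sphere of $\R^n$ in the first case and of $\C^n$ in the other two, and let $e_1,\dots,e_n$ be the canonical basis. The group $G$ is transitive on $\Sigma$, and $\Sigma$ is connected when $N\geq2$.

For $T\in(\C^n)^{\otimes p}$ and $U\in G$, set
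\[
(U\cdot T)_{i_1,\dots,i_p}=\sum_{j_1,\dots,j_p}T_{j_1,\dots,j_p}\prod_{t\text{ odd}}U_{j_ti_t}\prod_{t\text{ even}}\bar U_{j_ti_t}.
\]
These are the transformations of \cite{bonnin}, since $\bar U=-JUJ$ on $\mathrm{Sp}(2N)$. They preserve the real scalar product $\langle S,T\rangle=\operatorname{Re}\sum S_{i_1,\dots,i_p}\bar T_{i_1,\dots,i_p}$, whose norm is the Frobenius norm $\nF{\cdot}$. A random tensor $H$ is \emph{invariant} if $U\cdot H$ and $H$ have the same law for every $U\in G$.

\medskip\noindent
{\bf The spaces of \cite{bonnin}.}
We write $\mathcal S^{(p)}(N)$ for the real tensors unchanged by every permutation of the $p$ legs. For even $p$, the space $\mathcal H^{(p)}(N)$ of \emph{hermitian} tensors consists of the $T^{(0)}+\ii T^{(1)}$ with $T^{(0)}$ real symmetric and $T^{(1)}$ real and totally antisymmetric. For $p\equiv2\pmod4$, the space $\mathcal Q^{(p)}(2N)$ of \emph{self-dual hermitian} tensors is defined with the quaternion matrices
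\[
\q_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\q_1=\begin{pmatrix}\ii&0\\0&-\ii\end{pmatrix},\quad
\q_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
\q_3=\q_1\q_2 .
\]
Writing $\C^{2N}=\C^N\otimes\C^2$ cuts a tensor into blocks indexed by $\{1,\dots,N\}^p$, and one requires these blocks to be
\begin{equation}\label{blocks}
\sum_{\epsilon\in\{0,1,2,3\}^{p/2}}Q^{(\epsilon)}_{i_1,\dots,i_p}\,\q_{\epsilon_1}\otimes\dots\otimes\q_{\epsilon_{p/2}} .
\end{equation}
The $s$-th matrix factor sits on the legs $2s-1,2s$. The real tensor $Q^{(\epsilon)}$ is symmetric if $\epsilon$ has an even number of nonzero terms, and antisymmetric otherwise.

\medskip\noindent
{\bf Modified complex spaces.}
For $p>2$ the last two spaces are not stable under $G$. For example, every $T\in\mathcal H^{(4)}(N)$ has $T_{1,1,2,2}=T_{1,2,1,2}$, but $\operatorname{diag}(\ii,1,\dots,1)$ fixes the first entry and changes the sign of the second. The remedy is to distinguish odd legs from even legs, as the action does.

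\begin{Definition}\label{def:mod}
For even $p$, let $\widetilde{\mathcal H}^{(p)}(n)$ be the space of complex tensors that are symmetric in their odd legs, symmetric in their even legs, and satisfy $T_{i_2,i_1,\dots,i_p,i_{p-1}}=\bar T_{i_1,i_2,\dots,i_{p-1},i_p}$. Let
\[
\widetilde{\mathcal Q}^{(p)}(2N)=\bigl\{T\in\widetilde{\mathcal H}^{(p)}(2N)\colon J\cdot T=\bar T\bigr\}.
\]
\end{Definition}

Up to the order of the legs, the first space is that of the conjugate partial-symmetric tensors of Jiang, Li and Zhang \cite{jlz}. For $p=2$ nothing has changed: $\widetilde{\mathcal H}^{(2)}=\mathcal H^{(2)}$ and $\widetilde{\mathcal Q}^{(2)}=\mathcal Q^{(2)}$ are the hermitian and the self-dual hermitian matrices.

From now on, $V$ is $\mathcal S^{(p)}(N)$, $\widetilde{\mathcal H}^{(p)}(N)$ or $\widetilde{\mathcal Q}^{(p)}(2N)$, according to $G$. It is stable under $G$. This is immediate for the relations that permute legs, and for the last relation $UJ=J\bar U$ gives $J\cdot(U\cdot T)=\bar U\cdot(J\cdot T)=\overline{U\cdot T}$.

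\medskip\noindent
{\bf Tensors as functions on the sphere.}
To $T\in V$ we attach the real-valued form
\[
T[u]=\sum_{i_1,\dots,i_p}T_{i_1,\dots,i_p}\prod_{t\text{ odd}}u_{i_t}\prod_{t\text{ even}}\bar u_{i_t},
\qquad\text{so that}\qquad
T[e_1]=T_{1,\dots,1},\quad (U\cdot T)[u]=T[Uu].
\]
The values of this form on $\Sigma$ determine $T$. Indeed, by homogeneity they determine the polynomial $T[u]$, and by the symmetries its coefficients are positive multiples of the entries of $T$.

\subsection{Gaussian tensor ensembles}

Each relation defining $V$ says that two of the real numbers $\operatorname{Re}T_{i_1,\dots,i_p}$, $\operatorname{Im}T_{i_1,\dots,i_p}$ are equal or opposite. Discard those that are forced to vanish, and keep one in each class of the others. This gives coordinates of $V$ in an orthogonal basis. As in \cite{bonnin,mehta}, \emph{independent entries up to symmetries} means that these coordinates are independent.

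\begin{Definition}\label{def:id}
For odd $p$, the \emph{identity tensor} is $\I=0$. For even $p$, it is the average of $\delta_{i_1i_2}\cdots\delta_{i_{p-1}i_p}$ over all permutations of the legs in the real case, and over the parity-preserving ones in the complex cases.
\end{Definition}

For even $p$ we have $\I[u]=1$ on $\Sigma$. Hence $\I$ is fixed by $G$; being real and fixed by $J$, it lies in $V$ in the symplectic case too. Moreover $\langle T,\I\rangle$ is the paired trace $\operatorname{Tr}^{\bullet\bullet}(T)=\sum T_{i_1,i_1,\dots,i_{p/2},i_{p/2}}$ of \cite{bonnin}, which is set to zero for odd $p$.

Let $W$ be the standard Gaussian vector of the Euclidean space $V$. The \emph{Gaussian tensor ensemble} on $V$ consists of the laws of $\beta\I+\sigma W$, with $\beta\in\R$ and $\sigma\geq0$. Those with $\sigma>0$ are exactly the laws with a density of either of the equivalent forms
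\begin{equation}\label{density}
\alpha\exp\bigl(-\nF{T-\beta\I}^2/\gamma\bigr),\qquad
\exp\bigl(-a\nF{T}^2+b\operatorname{Tr}^{\bullet\bullet}(T)+c\bigr),
\end{equation}
where $\alpha,\gamma,a>0$.

\begin{Remark}
Two small adjustments to \cite{bonnin} are built in here. First, $\sigma=0$ must be allowed, since the constant tensor $\beta\I$ is invariant and has independent entries. Second, for even $p\geq4$ the weights in \cite[Definition~1.1]{bonnin} differ from ours. For $p=4$ and $N=2$ they give the form $u_1^4+u_1^2u_2^2+u_2^4$, which is not rotation invariant. Our $\I$ is the one that matches the second formula in \eqref{density}, which also appears in \cite[Theorem~1.8]{bonnin}.
\end{Remark}

\subsection{Maxwell theorem}

\begin{Theorem}[main]\label{main}
Let $N\geq2$. Let $V$ be $\mathcal S^{(p)}(N)$ with $p\geq1$, or $\widetilde{\mathcal H}^{(p)}(N)$ or $\widetilde{\mathcal Q}^{(p)}(2N)$ with $p\geq2$ even. For a random tensor $H\in V$, the following are equivalent:
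\begin{itemize}\itemsep=0pt
\item[\rm(a)] $H$ is invariant and has independent entries up to symmetries;
\item[\rm(b)] $H$ is invariant and $H_{1,\dots,1}$ is independent of the family of all other entries $($its copy $H_{2,\dots,2}$ being left out in the symplectic case$)$;
\item[\rm(c)] $H$ has the law of $\beta\I+\sigma W$ for some $\beta\in\R$ and $\sigma\geq0$, that is, $H$ has a density \eqref{density} or is almost surely equal to some $\beta\I$.
\end{itemize}
\end{Theorem}

The only spaces of \cite{bonnin} not covered by this theorem are the complex ones with $p>2$.

\begin{Proposition}\label{zero}
Let $N\geq2$ and $p>2$. An invariant random tensor with values in $\mathcal H^{(p)}(N)$ or in $\mathcal Q^{(p)}(2N)$ is almost surely zero.
\end{Proposition}

So, with zero variance allowed, the implication ``independent and invariant implies Gaussian'' holds on all the spaces of \cite{bonnin}. The converse holds exactly when the tensor is real or $p=2$; in the other cases no law with a density is invariant.

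\medskip\noindent
{\bf Earlier proofs.}
The proof in \cite{bonnin} adapts the one in \cite{mehta}. It differentiates along a plane rotation, sorts the resulting terms by index pattern, and solves functional equations for the densities of the entries. To match the constants it uses the completeness of trace invariants, obtained by Weingarten calculus. For real symmetric matrices with finite variances, S\'anchez G\'omez and Amaya Carvajal \cite{sanchez} apply the plane rotation to the characteristic function instead. For square-integrable invariant random fields, Baldi, Marinucci and Varadarajan \cite{bmv} derive Gaussianity from independence of the Fourier coefficients, under conditions on the representations, by the Darmois--Skitovich theorem. In the setting of Gaussian random polynomials, the centered real ensemble and its description by invariance and independence go back to Kostlan \cite{kostlan}; see \cite[Example~4.3]{burgisser}.

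We borrow two ideas. Smoothing by an independent Gaussian tensor is a standard device, already used in \cite{bonnin}. Reading independence on the Hessian of the log-density is how Theis \cite{theis} avoids the Darmois--Skitovich theorem in source separation. What we add is the identity \eqref{key}, which turns one scalar function into a continuous family of eigenvalues of this Hessian. It yields Gaussianity, the variances and the mean together, with no index patterns and no invariant theory.

\section{Proof of Maxwell theorem}

\subsection{Warm-up: vectors with a smooth density}

Let $e^g$ be a smooth rotation-invariant product density on $\R^N$, $N\geq2$. Then $\partial_1g(x)=\varphi(x_1)$ for some function $\varphi$, and rotating gives $\langle\nabla g(x),u\rangle=\varphi(\langle x,u\rangle)$ for all $u\in\Sigma$. Differentiating in $x$ shows that $\varphi'(\langle x,u\rangle)$ is an eigenvalue of $\nabla^2g(x)$. A matrix has finitely many eigenvalues and the sphere is connected, so $\varphi'$ is constant and $g$ is quadratic. For tensors we simply replace $\langle x,u\rangle$ by $T[u]$.

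\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
The law of $W$ is preserved by linear isometries, its coordinates in an orthogonal basis are independent, and $G$ fixes $\I$. Hence (c) implies (a), which clearly implies (b). Assume (b).

For $u\in\Sigma$, define $E_u\in V$ by $\langle T,E_u\rangle=T[u]$ for all $T\in V$. The tensor $E=E_{e_1}$ has a single nonzero entry, equal to $1$, at $(1,\dots,1)$; in the symplectic case it has two, equal to $1/2$, at $(1,\dots,1)$ and $(2,\dots,2)$. By transitivity, all the $E_u$ have the same nonzero norm. Condition (b) says that the projections of $H$ on $\R E$ and on $E^\perp$ are independent.

\smallskip
\emph{Step $1$: an identity on the sphere.}
Take $W$ independent of $H$. Then $H+W$ is invariant, and its two projections are independent with smooth positive densities. Its density is therefore $e^g$, where $g$ is smooth, $G$-invariant, and the sum of a function of $\langle T,E\rangle$ and a function of the projection of $T$ on $E^\perp$. Differentiating in the direction $E$ gives $\nabla g(T)[e_1]=\varphi(T[e_1])$ for a smooth $\varphi\colon\R\to\R$. Replace $T$ by $U\cdot T$, where $Ue_1=u$. Since $\nabla g(U\cdot T)=U\cdot\nabla g(T)$, we get
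\begin{equation}\label{key}
\nabla g(T)[u]=\varphi\bigl(T[u]\bigr)\qquad\text{for all }T\in V,\ u\in\Sigma .
\end{equation}

\emph{Step $2$: $\varphi$ is affine.}
The gradient of \eqref{key} with respect to $T$ reads
\[
\nabla^2g(T)\,E_u=\varphi'\bigl(T[u]\bigr)\,E_u .
\]
For fixed $T$, the continuous function $u\mapsto\varphi'(T[u])$ thus maps the connected set $\Sigma$ into the finite spectrum of $\nabla^2g(T)$, so it is constant. Given $t\in\R$, let $T$ be the multiple of $E$ with $T[e_1]=t$. As $N\geq2$ we have $T[e_n]=0$, whence $\varphi'(t)=\varphi'(0)$. So $\varphi(t)=b-\lambda t$ for some real $b$, $\lambda$.

\smallskip
\emph{Step $3$: conclusion.}
If $p$ is odd then $b=0$, because $\nabla g(0)[u]=b$ is an odd function of $u$. For every $p$, then, \eqref{key} says that the forms of $\nabla g(T)$ and of $b\I-\lambda T$ agree on $\Sigma$. These tensors are therefore equal, and
\[
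g(T)=-\tfrac{\lambda}{2}\nF{T}^2+b\langle T,\I\rangle+c .
\]
Since $e^g$ is integrable, $\lambda>0$, and $H+W$ has the law of $\beta\I+\lambda^{-1/2}W$ with $\beta=b/\lambda$. Dividing its characteristic function by that of $W$, we find
\[
\mathbb E\,e^{\ii\langle T,H\rangle}=\exp\Bigl(\ii\beta\langle T,\I\rangle-\tfrac12\bigl(\lambda^{-1}-1\bigr)\nF{T}^2\Bigr).
\]
The left side is bounded, so $\lambda^{-1}-1=\sigma^2$ for some $\sigma\geq0$. This is (c).
\end{proof}

\subsection{The unmodified complex spaces in order \boldmath$p>2$}

Nothing above depends on this subsection. Let $H$ be as in Proposition~\ref{zero}, and let $L$ be the real span of the support of its law. It is a $G$-stable subspace of $\mathcal H^{(p)}(N)$ or of $\mathcal Q^{(p)}(2N)$, and we must show that $L=0$.

Indices now range over $\{1,\dots,N\}$. The \emph{block} $T_{i_1,\dots,i_p}$ means the entry in the hermitian case and the element \eqref{blocks} in the self-dual case. We use one lemma, proved afterwards.

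\begin{Lemma}\label{swap}
Let $j\neq k$, $r\in\{1,\dots,N\}^{p-2}$ and $s\in\{-1,1\}$. If $T_{j,k,r}=s\,T_{k,j,r}$ for all $T\in L$, then $T_{j,k,r}=0$ for all $T\in L$.
\end{Lemma}

\begin{proof}[Proof of Proposition~\ref{zero}]
Antisymmetric tensors vanish at a tuple with a repeated index, so the block at such a tuple does not depend on the order of the indices. If the tuple is not constant, put two different indices first: by Lemma~\ref{swap}, the block vanishes on $L$.

Next fix $j\neq k$. Let $O\in\mathrm O(N)$ send $e_j$ to $(e_j+e_k)/\sqrt2$ and $e_k$ to $(e_j-e_k)/\sqrt2$, and fix the other basis vectors of $\R^N$. It belongs to $G$ (as $O\otimes\q_0$ in the symplectic case). For $T\in L$, the previous paragraph applies to both $T$ and $O\cdot T$. Since $p>2$, it gives
\[
0=2^{p/2}(O\cdot T)_{j,\dots,j,k}=T_{j,\dots,j}-T_{k,\dots,k},\qquad
0=2^{p/2}(O\cdot T)_{j,\dots,j,k,k}=T_{j,\dots,j}+T_{k,\dots,k}.
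\]
Hence every block with a repeated index vanishes on $L$.

Finally, if the indices of $(j,k,r)$ are all distinct, then $0=2(O\cdot T)_{j,j,r}=T_{j,k,r}+T_{k,j,r}$ on $L$. By Lemma~\ref{swap} these blocks vanish too, and $L=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{swap}]
Take $q=\ii$ in the hermitian case and $q\in\{\q_1,\q_2,\q_3\}$ in the self-dual case, so that $q^*=-q$. Let $U\in G$ be block diagonal, with $\bar q$ in position $k$ and the identity elsewhere. On the first two legs, $U$ multiplies $T_{j,k,r}$ by $q$ on the right and $T_{k,j,r}$ by $q^*$ on the left. On the other legs it applies the same invertible map to both blocks. The hypothesis, used for $T$ and for $U\cdot T$, therefore shows that $X=T_{j,k,r}$ satisfies $Xq=-qX$, where $q$ acts on the first matrix factor.

For $q=\ii$ this means $X=0$. In the self-dual case $X$ anticommutes with $\q_1$ and $\q_2$, so it commutes with $\q_3=\q_1\q_2$. It also anticommutes with $\q_3$, so again $X=0$.
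\end{proof}

\begin{Remark}
One might keep the spaces of \cite{bonnin} and ask only that the density be the restriction of an invariant function on $(\C^n)^{\otimes p}$. The characterization then fails in the other direction. Indeed, let $N\geq p>2$ with $p$ even, and let $T^\tau$ be $T$ with legs $1$ and $3$ exchanged. The function $\exp\bigl(-2\nF{T}^2+\langle T,T^\tau\rangle\bigr)$ is unitary invariant. On $\mathcal H^{(p)}(N)$ it equals $\exp\bigl(-\nF{T^{(0)}}^2-3\nF{T^{(1)}}^2\bigr)$, which after normalization is a product density not of the form \eqref{density}.
\end{Remark}

\end{document}
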